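# On the number of samples needed to test an Embedded Bayesian Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Paz and Pearl showed that polynomially many independence evaluations decide whether a tree with hidden variables is an I-map of a known probability model. We show that when the model is only sampled, this task can be nearly as hard as learning the whole distribution. For some trees on $n$ binary variables, distinguishing models that satisfy the tree's independencies from models at total variation distance at least $n^{-28}$ from all such models requires $2^{n-o(n)}$ samples. The leading exponent is optimal. For every network without hidden variables, $2^{6n/7}\mathrm{poly}(n)$ samples suffice. If the domains of the variables may grow, then for every $\eta>0$ there is a fixed tree that requires $\Omega(N^{1-\eta})$ samples at a fixed distance, where $N$ is the number of joint configurations. In the binary examples, the models to be rejected satisfy each independence statement of the tree to within $2^{-n+o(n)}$.

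## 1 Introduction

An embedded Bayesian network has directed edges and bidirected edges, and each bidirected edge stands for an unobserved common cause. A basic check on such a network is whether it is an I-map of the domain, that is, whether all the independencies it displays actually hold. Geiger, Paz and Pearl [GPP94] proved that this check can require exponentially many independence evaluations, and that polynomially many suffice when the skeleton is a tree. Later work gave local lists of statements for general networks [Ri03] and algorithms that enumerate them [JETB25].

These results count exact evaluations, and [GPP94] explicitly assumes that the distribution is known. An analyst who has only a sample faces a different cost. One sample can serve many tests, and controlling the errors of exponentially many tests on $n$ variables multiplies the sample size by only $O(n)$. The negative result of [GPP94] therefore leaves open whether hidden variables make a network much harder to test from data. The positive result suggests that for trees they do not.

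Let $N$ be the number of joint configurations of the observed variables. At a fixed accuracy in total variation, $O(N)$ samples suffice to learn the distribution, and hence to test any network. Canonne, Diakonikolas, Kane and Stewart [CDKS18] showed that one independence statement can be tested with $O(N^{6/7})$ samples, and that some statements require this many. Their upper bound extends easily to networks without hidden variables (Theorem 2). Their lower bound is, to our knowledge, the strongest previously available for testing a given network, with or without hidden variables. Related work determines the cost of testing whether a binary distribution has a Bayesian network of small in-degree, roughly $\sqrt N$ [BCY22, ABCY23], and studies tests that use interventions [ABDK18].

We show that hidden variables raise the worst-case exponent from $6/7$ to $1$, already for trees. For binary variables we prove a lower bound of $2^{n-O(n/\log n)}$ samples at distance $n^{-28}$ (Theorem 3). For a fixed tree on $2m+13$ vertices, $m\ge5$, with growing domains, we prove a lower bound of $\Omega(N^{1-4/(m+2)})$ at a constant distance (Theorem 4). The same examples show that the tree theorem of [GPP94] does not tolerate small errors: a distribution can almost satisfy every statement of the tree and yet be far from every distribution that satisfies them all. These results concern I-mapness. They do not address the stronger requirement that the hidden variables can be parameterized so as to generate the distribution.

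The proof uses non-signalling correlations [PR94]. The difficulty of converting a relaxed non-signalling strategy into an exact one was studied for games in [LW16, HK20], and non-signalling polytopes were used to encode hard linear programs in [KRR16]. We also use Shamir's secret sharing [Sh79], composed recursively as in [BL88]. The idea of an object that violates few constraints, is far from satisfying them all, and looks legal to a sparse observer comes from lower bounds for testing codes [BHR05]. Our contribution is to realize such an object within the independencies of a tree.

## 2 Preliminaries

Let $U$ be a set of $n$ variables with finite domains, and let $N$ be the product of the domain sizes. A *probability model* is a joint distribution of these variables. The *independence statement* $I(X,Z,Y)$ says that $X$ and $Y$ are conditionally independent given $Z$.

We use the terminology of [GPP94]. An *E-dag* on $U$ has directed and bidirected edges, with no parallel edges and no directed cycles. It is an *E-tree* if its skeleton is a tree. A *trail* is a path in the skeleton. An interior vertex of a trail is a *sink* if both of its edges on the trail have arrowheads at it. A trail is *active* given $Z$ if each of its sinks is in $Z$ or has a descendant in $Z$, and none of its other vertices is in $Z$. The set $M(G)$ consists of the statements $I(X,Z,Y)$ for which no trail from $X$ to $Y$ is active given $Z$. The E-dag $G$ is an *I-map* of $P$ if all statements of $M(G)$ hold in $P$.

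Write $d(P,Q)=\frac12\sum_u|P(u)-Q(u)|$. Let $d(P,G)$ be the least value of $d(P,Q)$ over models $Q$, on the same domains, of which $G$ is an I-map. The *defect* of $I(X,Z,Y)$ in $P$ is the distance from the marginal of $P$ on $X\cup Y\cup Z$ to the nearest distribution in which that statement holds.

An *$\varepsilon$-tester* for $G$, with given domains, receives independent samples from an unknown $P$. It must accept with probability at least $2/3$ if $G$ is an I-map of $P$, and reject with probability at least $2/3$ if $d(P,G)\ge\varepsilon$. Its running time is unrestricted. Every E-dag has an $\varepsilon$-tester using $O(N/\varepsilon^2)$ samples, since that many samples bring the empirical distribution within $\varepsilon/3$ of $P$ with probability at least $2/3$.

The following consequence of [CDKS18, Theorem 1.3] is used only for upper bounds.

**Theorem 1 ([CDKS18])** *If the variables of an independence statement have at most $N$ joint configurations, then $O(N^{6/7}/\varepsilon^2)$ samples distinguish defect zero from defect at least $\varepsilon$, with probability at least $2/3$.*

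## 3 Testing Bayesian Nets

We first record, for comparison, the routine extension of Theorem 1 to dags. Order the vertices $u_1,\dots,u_n$ of a dag $D$ so that parents precede children. Let $\delta_i$ be the defect in $P$ of the statement that $u_i$ is independent of its other predecessors given its parents. Set $\delta_i=0$ if there are no other predecessors.

**Lemma 1** $d(P,D)\le 2\sum_i\delta_i$.

**Proof.** Let $P_i$ be the marginal of $P$ on $u_1,\dots,u_i$. Choose a distribution at distance $\delta_i$ from $P_i$ that satisfies the $i$th statement, and let $k_i$ be its conditional distribution of $u_i$ given the parents. The triangle inequality gives $d(P_i,P_{i-1}k_i)\le2\delta_i$. By induction, $d(P,k_1\cdots k_n)\le2\sum_i\delta_i$. The product factorizes according to $D$, so $D$ is an I-map of it [Pe88]. □

**Theorem 2** *Every dag on $n\ge2$ vertices has an $\varepsilon$-tester using $O(N^{6/7}n^2\log n/\varepsilon^2)$ samples.*

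**Proof.** Test each of the $n$ statements at distance $\varepsilon/(2n)$, taking a majority of $O(\log n)$ runs to make its error probability at most $1/(3n)$. Use the same samples for all statements, and accept if all tests accept. Correctness follows from Lemma 1 and a union bound. □

## 4 Embedded Bayesian Spiders

A *spider* is an E-tree with a binary center $c$ and several *legs*. Leg $j$ has an *output* vertex $o_j$, with an edge $c\leftrightarrow o_j$. It also has one or more *input* vertices, each a leaf with a directed edge into $o_j$. We write $x_j$ for the tuple of inputs of leg $j$. Every interior vertex of every trail in a spider is a sink.

For a real function $g(x,o)$ on the legs, $\mathbb E g$ is its uniform average, $\mathbb E_o g$ is its average over all outputs at fixed $x$, and $\|g\|=\mathbb E|g|$. We put $g^-=\max(-g,0)$ and write $[\,\cdot\,]$ for an indicator.

Call $g$ *non-signalling* if, for each $j$, its average over $o_j$ does not depend on $x_j$. Such functions form a linear space containing the constants. Averaging over one output at a time gives the following property.

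**Locality.** If $g$ is non-signalling and $\psi$ depends only on the legs in a set $S$, then $\mathbb E_o(g\psi)$ depends only on the inputs of the legs in $S$. In particular, $\mathbb E_o g=\mathbb E g$ at every $x$.

For $f$ with values in $[0,1]$, let $P_f$ be the model in which $(x,o)$ is uniform and $P_f(c=1\mid x,o)=f(x,o)$. Note that $d(P_f,P_g)=\|f-g\|$. In the next two lemmas, $T$ is a spider.

**Lemma 2** *If $\tilde f$ is any real non-signalling function, then every statement in $M(T)$ has defect at most $2\|f-\tilde f\|$ in $P_f$. In particular, $T$ is an I-map of $P_f$ when $f$ is non-signalling.*

**Proof.** Let $I(X,Z,Y)\in M(T)$ and $W=X\cup Y\cup Z$. If $c\notin W$, the marginal on $W$ is uniform and the defect is zero.

Otherwise let $W_1$ consist of the input vertices in $W$ whose output vertex is not in $W$, and let $W_0=W\setminus W_1$. The set $W_0$ is connected. It cannot meet both $X$ and $Y$, because a shortest trail between them inside $W_0$ would be active. We may thus assume $Y\subseteq W_1$.

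Let $f_W$ denote the average of $f$ over the variables outside $W$, and define $f_{W_0}$ likewise. Locality gives $\tilde f_W=\tilde f_{W_0}$, so $\|f_W-f_{W_0}\|\le2\|f-\tilde f\|$. In the marginal on $W$, replace the conditional probability $f_W$ of $c=1$ by $f_{W_0}$. This makes $Y$ independent of $W\setminus Y$, so the statement holds. □

**Lemma 3** *If $T$ is an I-map of $Q$, there is a nonnegative non-signalling function $h$ with $\|h-f\|\le4d(P_f,Q)$.*

**Proof.** The input vertices are mutually independent under $Q$. Obtain $\hat x$ from $x$ by replacing, at each input vertex, any value of probability zero by a fixed value of positive probability. Then $Q(\hat x)>0$. Put
$$h(x,o)=N_o\,Q(c=1,o\mid\hat x),$$
where $N_o$ is the number of output configurations. In $T$, the inputs $x_j$ are marginally independent of the set of all remaining vertices other than $o_j$. Hence $h$ is non-signalling.

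Since $Q(x)Q(c=1,o\mid \hat x)=Q(c=1,x,o)$ for every $x$,
$$\|h-f\|=\sum_{x,o}\bigl|P_f(x)Q(c=1,o\mid\hat x)-P_f(c=1,x,o)\bigr|\le\sum_x|P_f(x)-Q(x)|+2d(P_f,Q).$$
The last sum is at most $2d(P_f,Q)$. □

We now show that four extra legs can impose a system of linear inequalities on non-signalling functions.

Start with any collection of legs, called *data legs*, and let $\Omega$ be the set of their configurations. Let $\mathcal L$ be a nonempty list of linear forms with integer coefficients in $p$ unknowns, each form having coefficients of both signs. Let $K$ be an integer greater than $p$ plus the sum of the absolute values of all coefficients. Add four *control legs*, each with $K$ input values and an output in $\{\pm1\}$.

Let $\beta=(\beta_1,\dots,\beta_p)$ be non-signalling functions from $\Omega$ to $[0,4]$. Call $\omega\in\Omega$ *good* if $L(\beta(\omega))\ge0$ for all $L\in\mathcal L$. Let $\nu$ be the fraction of points that are not good.

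**Lemma 4** *There is a function $f$ on the data and control legs, with values in $[0,1]$, such that $f(\omega,\cdot)$ depends on $\beta$ only through $\beta(\omega)$ and the following hold.*

*(a) Some non-signalling $\tilde f$ satisfies $\|f-\tilde f\|\le2\nu$.*

*(b) If $h\ge0$ is non-signalling and $\theta=96K^6(\|h-f\|+2\nu)$, then there are nonnegative non-signalling functions $\beta'_1,\dots,\beta'_p$ on $\Omega$ such that*
$$\|\beta'_k-\beta_k\|\le\theta\quad\text{for all }k,\qquad \mathbb E_o\,L(\beta')^-\le\theta\quad\text{for all }L\in\mathcal L\text{ and all data inputs }x.\tag{1}$$

The important feature of (1) is that its second bound holds at every input, although $h$ is assumed close to $f$ only on average.

**Proof.** We first reduce the inequalities to additions. Create a *register* for each $\beta_k$, one for the zero function, and one for each $L(\beta)$. Write each $L$ as a sum of unknowns minus a sum of unknowns, allowing repetitions. Starting from the zero register, add the terms of the first sum one at a time. Starting from the register for $L(\beta)$, add the terms of the second sum one at a time. Use new registers for the partial sums, except that the two chains end in the same register.

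There are at most $K$ registers and fewer than $K$ additions. Let $\alpha_z$ be the content of register $z$ divided by $12K$. It is non-signalling, satisfies $|\alpha_z|\le1/3$, and is nonnegative at good points. Each addition $\rho=(u,v,w)$ involves three distinct registers, and $\alpha_u+\alpha_v=\alpha_w$ everywhere.

For an addition $\rho=(u,v,w)$ and a register $z$, define a table $B_{\rho,z}(s,b)$ of functions on $\Omega$, with rows $s=0,1,2,3$ and columns $b=\pm1$. Its column $b=+1$ is
$$\begin{cases}(0,\alpha_u,0,0)&\text{if }z=u,\\(0,0,\alpha_v,0)&\text{if }z=v,\\(0,\alpha_u,\alpha_v,0)&\text{if }z=w,\\(\alpha_z,0,0,0)&\text{otherwise.}\end{cases}$$
The other column is chosen to make the row sums $(1-\alpha_u-\alpha_v,\alpha_u,\alpha_v,0)$. The column sums are then $\alpha_z$ and $1-\alpha_z$. All entries have absolute value at most $2$, and they lie in $[0,1]$ at good points.

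The first three control legs have inputs $y_1,y_2,y_3$ and outputs $a=(a_1,a_2,a_3)$. Their input values name additions, by one fixed surjection. The fourth leg has output $b$, and its input names a register $z$, again by a surjection. Let $e(0)=(1,1,1)$, and for $s=1,2,3$ let $e(s)$ be $e(0)$ with coordinate $s$ negated. Put
$$\tilde f=\frac14\sum_{s=0}^3B_{\rho,z}(s,b)\Bigl(1+\sum_{i<j}[y_i=y_j]\,a_ia_j\,e_i(s)e_j(s)\Bigr).\tag{2}$$
Here $\rho$ is named by the repeated value among $y_1,y_2,y_3$ if there is one, and by $y_1$ otherwise.

The four factors in large parentheses are nonnegative and sum to $4$. When $y_1=y_2=y_3$, the factor for $s$ is $4$ if $a=\pm e(s)$ and $0$ otherwise. Thus $\tilde f$ is always a convex combination of table entries. Define $f=\tilde f$ at good points and $f=0$ elsewhere. Then $0\le f\le1$ and $\|f-\tilde f\|\le2\nu$.

We check that $\tilde f$ is non-signalling. For a data leg this holds because $\tilde f$ is affine in the $\alpha$'s. For the fourth control leg it holds because row sums do not depend on $z$. For the other three, expand (2). The term coming from $1$ is a column sum divided by $4$, which does not depend on $y$. The term for $(i,j)$ involves only legs $i$ and $j$ among the three, and averages to zero over either $a_i$ or $a_j$. This proves (a).

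For (b), let $\zeta=8K^4\|h-\tilde f\|$. Fix one input value naming each addition and each register. Define
$$\alpha'_z(\omega)=\tfrac12\sum_a h(\omega,y,a,z,+1).$$
This function does not depend on $y$, and it is nonnegative and non-signalling. The same formula applied to $\tilde f$ gives $\alpha_z$. There are $(2K)^4$ control configurations, so $\|\alpha'_z-\alpha_z\|\le\zeta$.

Fix an addition $\rho=(u,v,w)$, set $y=(\rho,\rho,\rho)$, and define
$$B'_z(s,b)=\tfrac12\sum_{a=\pm e(s)}h(\omega,y,a,z,b).$$
The same formula applied to $\tilde f$ gives $B_{\rho,z}$. The row sums $r(s)$ of $B'_z$ do not depend on $z$, and its column $+1$ sums to $\alpha'_z$. Consequently
$$\begin{aligned}\alpha'_u-r(1)&=B'_u(0,+)+B'_u(2,+)+B'_u(3,+)-B'_u(1,-),\\
\alpha'_v-r(2)&=B'_v(0,+)+B'_v(1,+)+B'_v(3,+)-B'_v(2,-),\\
\alpha'_w-r(1)-r(2)&=B'_w(0,+)+B'_w(3,+)-B'_w(1,-)-B'_w(2,-).\end{aligned}$$
The twelve entries on the right use distinct control configurations, and the corresponding entries of $B$ vanish identically. Their sum therefore has mean at most $\zeta$. The entries are also nonnegative and non-signalling, so Locality gives
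$$\mathbb E_o|\alpha'_u+\alpha'_v-\alpha'_w|\le\zeta\quad\text{at every }x.$$
For the same reason, the zero register satisfies $\mathbb E_o\alpha'_z\le\zeta$ at every $x$.

Let $\beta'_k=12K\alpha'_z$, where $z$ is the register of $\beta_k$. Follow the two chains belonging to $L$. They express $L(\beta')/(12K)$ as the nonnegative new content of the register for $L$, plus at most $K$ errors of the two kinds just bounded. Both bounds in (1) follow, since $12K^2\zeta\le\theta$. □

## 5 Constructing the Probability Models

We now use Lemma 4 to store a recursively shared secret in a spider. The inequalities demand that the secret be zero. A nonzero secret violates them at very few inputs, but changing the secret forces a constant fraction of the shares to change.

Fix an integer $m$ and powers of two $q$ and $R$ such that
$$5\le m\le q\le R,\qquad \varepsilon:=(5q)^{-28},\qquad R^{1-m}\le\varepsilon.\tag{3}$$
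Let $\mathbb F$ be the field with $q$ elements and let $\mathcal X=\{0,1\}^{\log_2R}$. For $\xi\in\mathcal X$, let $\bar\xi\in\mathbb F$ be the element encoded by the first $\log_2q$ bits of $\xi$. The data legs $0,\dots,m$ have inputs in $\mathcal X$ and outputs in $\{\pm1\}$. There are two variants. In the *binary variant*, $R=q$. In the *large-domain variant*, $R$ is any power of two satisfying (3), and there is one more data leg, described below.

A *node of level $t$*, for $1\le t\le m$, is a string $w=(x_0,\dots,x_{t-1})\in\mathcal X^t$. Nodes of level $1$ are *roots*. If $t<m$, the children of $w$ are the strings $w\xi$ with $\xi\in\mathcal X$. The *line* of $w$ consists of the $R$ inputs $(x_0,\dots,x_m)$ that begin with $w$ and have $x_j=x_0$ for all $j>t$.

A *label* is one of the $q^2$ affine maps $\phi:\mathbb F\to\mathbb F$, and $\operatorname{sl}\phi$ is its slope. A *sharing of the secret $s$* assigns a label $\phi_w$ to each node so that every root label has slope $s$ and
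$$\operatorname{sl}\phi_{w\xi}=\phi_w(\bar\xi).$$
The constant terms of the labels can be chosen freely.

Fix a sharing. Let $\phi_t^x$ be the label of the level-$t$ node whose line contains $x$, or the zero map if there is no such node. It does not depend on $x_t$. Moreover,
$$\operatorname{sl}\phi^x_{t+1}=\phi^x_t(\bar x_t)\quad\text{whenever }x_{t+1}=x_0,\tag{4}$$
since in that case either the two labels belong to a parent and its child, or both are zero by default.

Let $\pi_t=\prod_{0\le j\le m,\,j\ne t}o_j$. The tuple $\beta$ contains the following functions, for all labels $\phi$, all $i\in\mathbb F$, and all $\sigma,\tau\in\{\pm1\}$:
$$\begin{aligned}A^\pm_{t,\phi}&=\tfrac12\bigl(1\pm\pi_t(2[\phi=\phi^x_t]-1)\bigr)&&(1\le t\le m),\\
G_{t,i,\sigma}&=1-\sigma o_to_{t+1}[\bar x_t=i]&&(1\le t<m),\\
H_{t,\tau}&=1-\tau o_0o_{t+1}[x_{t+1}=x_0]&&(1\le t<m).\end{aligned}$$
(The superscripts of $A$ are just indices.) Each function is non-signalling, because a term that depends on $x_j$ has the factor $o_j$.

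Write $D_{t,\phi}=A^+_{t,\phi}-A^-_{t,\phi}$, and fix a set $\Phi_*$ of $q-2$ labels of slope $1$. For all $t<m$, all $i,k\in\mathbb F$, and all $\sigma,\tau$, impose
$$\Bigl|\sum_{\phi(i)=k}D_{t,\phi}-\sigma\sum_{\operatorname{sl}\phi=k}D_{t+1,\phi}\Bigr|\le2q\,(G_{t,i,\sigma}+H_{t,\tau}).\tag{5}$$
Also impose
$$\sum_{\operatorname{sl}\phi=0}D_{1,\phi}=\sum_{\phi\in\Phi_*}D_{1,\phi}.\tag{6}$$
Each instance of (5) or (6) contributes two forms to $\mathcal L$.

In the large-domain variant, the extra data leg has input $x_*\in\{0,1\}$ and output $(\chi,\kappa)$. Here $\kappa\in\{\pm1\}$, and $\chi$ ranges over the $2R$ functions $\xi\mapsto\pm(-1)^{\langle v,\xi\rangle}$ with $v\in\mathcal X$. We add to $\beta$ the functions
$$J_{t,\tau}=\begin{cases}H_{t,\tau}&\text{if }x_*=0,\\(1+o_0\chi(x_0))(1-\tau o_{t+1}\chi(x_{t+1}))&\text{if }x_*=1,\end{cases}\qquad V_\sigma=1-\sigma\kappa[x_*=0].$$
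The second expression for $J_{t,\tau}$ averages to $H_{t,\tau}$ over $\chi$, so these functions are non-signalling too. We add the inequalities
$$H_{t,\tau}\le J_{t,\tau}+2V_\sigma.\tag{7}$$

In either variant, all functions in $\beta$ take values in $[0,4]$. There are at most $2q^3+2q^2+4q$ of them, and the absolute values of the coefficients sum to at most $64q^4+24q$. We may therefore take $K=128q^4$. Let $T$ be the resulting spider and let $f$ be the function supplied by Lemma 4. Neither $T$ nor $\mathcal L$ depends on the sharing.

**Lemma 5** *If the secret is $0$, then $\nu=0$. If the secret is $1$, then $\nu\le R^{1-m}$.*

**Proof.** Each sum in (5) has $q$ terms equal to $\pm1$, and $G$ and $H$ take values in $\{0,1,2\}$. So (5) needs checking only where both $G_{t,i,\sigma}$ and $H_{t,\tau}$ vanish. There $\bar x_t=i$, $x_{t+1}=x_0$ and $\pi_{t+1}=\sigma\pi_t$, and the left side is zero by (4).

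Inequality (7) holds because $H_{t,\tau}=J_{t,\tau}$ when $x_*=0$, and $V_\sigma=1$ when $x_*=1$.

If $\operatorname{sl}\phi_1^x=0$, both sides of (6) equal $(2-q)\pi_1$. Thus (6) can fail only if the secret is nonzero and $x_2=\dots=x_m=x_0$. □

In the next two lemmas, $\beta'$ is any tuple of nonnegative non-signalling functions satisfying (1) for some $\theta$, and primes denote its members. We repeatedly use the following consequence of (1): if $\beta_k$ vanishes on an event $C$, then $\mathbb E(\beta'_k[C])\le\theta$.

**Lemma 6** *The quantity $\mathbb E_o(H'_{t,\tau}[o_0o_{t+1}=\tau])$ depends only on $(x_0,x_{t+1})$. Its average over the pairs with $x_0=x_{t+1}$ is at most $4q\theta$.*

**Proof.** The first assertion is Locality. In the binary variant, the condition $x_0=x_{t+1}$ has probability $1/q$, and under it $H_{t,\tau}$ vanishes when $o_0o_{t+1}=\tau$. The average is therefore at most $q\theta$.

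In the large-domain variant, evaluate the quantity at $x_*=0$. By Locality, $\mathbb E_o(V'_\sigma[\kappa=\sigma])$ depends only on $x_*$. It is at most $2\theta$ at $x_*=0$, since $V_\sigma$ vanishes when $x_*=0$ and $\kappa=\sigma$. Apply (1) to (7), using the inequality with $\sigma=\kappa$ at each point. This gives
$$\mathbb E_o(H'_{t,\tau}[o_0o_{t+1}=\tau])\le\mathbb E_o(J'_{t,\tau}[o_0o_{t+1}=\tau])+10\theta.$$
The expectation on the right does not depend on $x_*$, so we evaluate it at $x_*=1$. When $x_0=x_{t+1}$, it is at most
$$\mathbb E_o\bigl(J'_{t,\tau}[o_0\ne\chi(x_0)]\bigr)+\mathbb E_o\bigl(J'_{t,\tau}[o_{t+1}\ne-\tau\chi(x_{t+1})]\bigr).$$
The first term depends only on $(x_0,x_*)$ and the second only on $(x_{t+1},x_*)$. Conditioning on $x_0=x_{t+1}$ therefore does not change their averages. At $x_*=1$, the function $J_{t,\tau}$ vanishes on both indicated events, so each average is at most $2\theta$. The total is at most $14\theta\le4q\theta$. □

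**Lemma 7** *If the secret is $1$, then $\theta>1/(63q^4)$.*

**Proof.** Define the *weight* of label $\phi$ at level $t$ by
$$p_t(\phi;x)=\mathbb E_o\bigl(A'^{+}_{t,\phi}[\pi_t=1]+A'^{-}_{t,\phi}[\pi_t=-1]\bigr).$$
It is nonnegative and, by Locality, depends on neither $x_t$ nor $x_*$. With unprimed functions it would equal $[\phi=\phi_t^x]$. The constant $\mathbb E_o(A'^+_{t,\phi}+A'^-_{t,\phi})$ is within $2\theta$ of $1$. Hence, at every $x$,
$$\bigl|2p_t(\phi;x)-1-\mathbb E_o(\pi_tD'_{t,\phi})\bigr|\le2\theta.\tag{8}$$

We first show that weight is approximately conserved between levels. For $t<m$, let $\mu_t$ be the distribution in which $x_0,\dots,x_t$ are independent and uniform and $x_j=x_0$ for $j>t$. Set $x_*=0$ if it is present. For $k\in\mathbb F$, put
$$\Delta_k(x)=\sum_{\phi(\bar x_t)=k}p_t(\phi;x)-\sum_{\operatorname{sl}\phi=k}p_{t+1}(\phi;x).$$
Let $\Lambda'_\sigma$ be the primed version of the expression inside the absolute value in (5), with $i=\bar x_t$. By (8), $2\Delta_k(x)$ is within $4q\theta$ of
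$$\sum_{\sigma,\tau}\mathbb E_o\bigl(\pi_t\Lambda'_\sigma\,[o_to_{t+1}=\sigma]\,[o_0o_{t+1}=\tau]\bigr).$$
By (1) and (5), each of these four terms has absolute value at most
$$2q\sum_{i}\mathbb E_o\bigl(G'_{t,i,\sigma}[\bar x_t=i][o_to_{t+1}=\sigma]\bigr)+2q\,\mathbb E_o\bigl(H'_{t,\tau}[o_0o_{t+1}=\tau]\bigr)+2\theta.$$
Each expectation involving $G'$ depends only on $(x_t,x_{t+1})$, which is uniform on $\mathcal X^2$ under $\mu_t$. Since $G_{t,i,\sigma}$ vanishes on the indicated event, each has $\mu_t$-average at most $\theta$. Lemma 6 bounds the expectation involving $H'$. Therefore
$$\mathbb E_{\mu_t}|\Delta_k|\le2q\theta+2\,(2q^2+8q^2+2)\,\theta\le21q^2\theta.\tag{9}$$

For a node $w$ of level $t$, define its *wrong weight* as $W(w)=\sum_{\phi\ne\phi_w}p_t(\phi;x)$, where $x$ is any point on its line. Let $W_t$ be the average of $W(w)$ over level $t$.

A point $x$ drawn from $\mu_t$ lies on the line of a uniform level-$t$ node $w$, and also on the line of its uniform child $wx_t$. The child's label has slope $\phi_w(\bar x_t)$, so
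$$W(wx_t)\ \ge\sum_{\operatorname{sl}\phi\ne\phi_w(\bar x_t)}p_{t+1}(\phi;x)\ \ge\sum_{\phi(\bar x_t)\ne\phi_w(\bar x_t)}p_t(\phi;x)-\sum_k|\Delta_k(x)|.$$
Distinct affine maps agree at no more than one point, and $p_t$ does not depend on $x_t$. Averaging and using (9), we obtain
$$W_{t+1}\ge(1-1/q)W_t-21q^3\theta.\tag{10}$$

At the first level, multiply the primed version of (6) by $\pi_1$ and average over outputs. By (1) and (8),
$$\sum_{\operatorname{sl}\phi=0}(2p_1(\phi;x)-1)\ \ge\ \sum_{\phi\in\Phi_*}(2p_1(\phi;x)-1)-4q\theta\ \ge\ 2-q-4q\theta.$$
The labels of slope $0$ thus have total weight at least $1-2q\theta$. The root labels have slope $1$, so $W_1\ge1-2q\theta$.

At the last level, the lines partition $\mathcal X^{m+1}$, and the unprimed wrong weight is zero. Applying (1) to the $2q^2$ functions $A^\pm_{m,\phi}$ gives $W_m\le2q^2\theta$.

Since $(1-1/q)^{m-1}>1/3$, iterating (10) yields
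$$\tfrac13<\bigl(2q^2+2q+21(m-1)q^3\bigr)\theta\le21q^4\theta.\qquad\square$$

The *model of a sharing* is $P_{f^\circ}$, where $f^\circ=(1-\varepsilon)f+\varepsilon/2$. It is strictly positive.

**Lemma 8** *Let $P$ be the model of a sharing. If the secret is $0$, then $T$ is an I-map of $P$. If the secret is $1$, then $d(P,T)>\varepsilon$, although every statement in $M(T)$ has defect at most $4R^{1-m}$ in $P$.*

**Proof.** The function $(1-\varepsilon)\tilde f+\varepsilon/2$ is non-signalling and lies within $2\nu$ of $f^\circ$. Lemmas 2 and 5 give the assertions about I-mapness and defects.

Suppose the secret is $1$ and $T$ is an I-map of $Q$. Lemmas 3, 4 and 7 give
$$4d(P_f,Q)+2\nu>\frac1{96\cdot63\,K^6q^4}>2^{-55}q^{-28}>10\varepsilon.$$
By (3) and Lemma 5, $\nu\le\varepsilon$, so $d(P_f,Q)>2\varepsilon$. Finally, $d(P,P_f)\le\varepsilon/2$. □

## 6 Testing Embedded Bayesian Trees

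By Lemma 8, a tester for $T$ must distinguish the two secrets. We show that a small sample reveals almost nothing about which secret was shared.

**Lemma 9** *Under (3), in either variant, every $\varepsilon$-tester for $T$ uses more than $R^{m-2}/4$ samples. This holds even if it need only be correct on strictly positive models.*

**Proof.** Given $s\in\{0,1\}$, draw a sharing of $s$ whose constant terms are independent and uniform. Draw a Poisson number of samples from its model, with mean $\lambda=R^{m-2}/2$. We show that the laws of the data for $s=0$ and $s=1$ are at distance at most $1/R$.

In each sample, the variables other than $c$ are uniform whatever the sharing. Condition on their values in all samples. Call a node *hit* if some sampled input lies on its line. Since $f(\omega,\cdot)$ is determined by $\beta(\omega)$, the law of the sampled values of $c$ depends on the sharing only through the labels of hit nodes.

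Call a node *exposed* if it is hit or has at least two exposed children. We claim that if $w$ is not exposed, then the joint law of the labels of hit nodes in its subtree, given $\operatorname{sl}\phi_w$, does not depend on that slope.

We prove the claim by induction upward from level $m$, where there is nothing to prove. Let $w$ be an unexposed node of smaller level. It is not hit. Given $\phi_w$, the subtrees of its children are independent, and each depends on $\phi_w$ only through the slope assigned to that child. By induction, the hit labels in the subtree of an unexposed child have a fixed law. There is at most one exposed child $w\xi$. Its slope $\phi_w(\bar\xi)$ is uniform whatever $\operatorname{sl}\phi_w$ is, because the constant term of $\phi_w$ is uniform. This proves the claim.

The subtrees of different roots are independent given $s$. So if no root is exposed, the conditional law of the data is the same for both secrets.

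Now remove the conditioning. A line has probability $R^{-m}$, so a given node is hit with probability at most $R^{-2}/2$. Whether $w$ is exposed depends only on the samples whose inputs begin with $w$. Under Poisson sampling, these events are independent for distinct nodes of one level. By induction, each node is exposed with probability at most
$$\tfrac12R^{-2}+\binom R2R^{-4}\le R^{-2}.$$
There are $R$ roots, which gives the bound $1/R$.

Suppose a tester uses at most $\lambda/2$ samples. By Chebyshev's inequality, the Poisson sample is too small for it with probability at most $4/\lambda\le1/8$, since $R\ge8$ and $m\ge5$. Run the tester if the sample is large enough, and reject otherwise. By Lemma 8, the acceptance probabilities for the two secrets differ by at least $7/24>1/R$, a contradiction. □

The main results follow by choosing the parameters.

**Theorem 3** *For every sufficiently large $n$ there is an E-tree $T$ on $n$ binary variables, with $O(n/\log n)$ bidirected edges, such that:*

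*(a) Every $n^{-28}$-tester for $T$ requires $2^{n-O(n/\log n)}$ samples, even on strictly positive models.*

*(b) Some strictly positive $P$ has $d(P,T)\ge n^{-28}$, while every statement in $M(T)$ has defect at most $2^{-n+O(n/\log n)}$ in $P$.*

**Proof.** Use the binary variant, with $R=q=2^\ell$ and $n/10<q\le n/5$. Then $\varepsilon\ge n^{-28}$. Represent each data input by $\ell$ binary vertices and each control input by $4\ell+7$ binary vertices. The spider has
$$(m+1)(\ell+1)+16\ell+33$$
vertices and $m+5$ bidirected edges. Take the largest $m$ for which it has at most $n$ vertices. Then $m=\Theta(n/\log n)$ and $m\ell=n-O(n/\log n)$, and (3) holds for large $n$. Lemmas 8 and 9 give both bounds.

To reach exactly $n$ vertices, add input vertices that are uniform and ignored by $f$. They carry no information, and the defect bound of Lemma 2 is unchanged. They cannot decrease the distance, because summing them out of a model that satisfies the larger tree gives a model that satisfies the smaller one. □

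**Theorem 4** *For every fixed $m\ge5$ there is an E-tree $T$ with $2m+13$ vertices, and a sequence of choices of finite domains with $N\to\infty$, such that:*

*(a) Every $(10m)^{-28}$-tester for $T$ requires $\Omega(N^{1-4/(m+2)})$ samples, even on strictly positive models.*

*(b) Some strictly positive $P$ has $d(P,T)\ge(10m)^{-28}$, while every statement in $M(T)$ has defect $O(N^{-1+3/(m+2)})$ in $P$.*

*The implied constants depend only on $m$.*

**Proof.** Use the large-domain variant, with one input vertex on each of its $m+6$ legs. Let $q$ be the power of two with $m\le q<2m$, so that $\varepsilon\ge(10m)^{-28}$. Let $R$ tend to infinity through powers of two. Then (3) eventually holds, and
$$N=2\cdot(2R)^{m+1}\cdot8R\cdot(2K)^4=\Theta(R^{m+2}).$$
Apply Lemmas 8 and 9. □

## 7 Discussion

At distance $n^{-28}$, every E-dag on $n$ binary variables can be tested with $2^n\mathrm{poly}(n)$ samples by learning the distribution. Theorem 3 therefore determines the worst-case cost to be $2^{n+o(n)}$, and shows that trees attain it. Dags need only $2^{6n/7}\mathrm{poly}(n)$ samples. With growing domains, Theorem 4 passes the exponent $6/7$ at $m=27$, for a single tree with $67$ vertices.

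This places a limit on the positive result of [GPP94]. An E-tree has a short list of statements that entails all the others exactly. By Theorem 3(b), however, any analogue of Lemma 1 for binary E-trees that bounds the distance by a multiple of the largest defect needs a factor $2^{n-o(n)}$. This is so even if the list is all of $M(T)$. Theorem 3(a) shows that the cost in samples cannot be avoided by using statistics other than independence tests.

We have not optimized the exponent $28$, and we do not know whether the binary lower bound holds at a constant distance. The center of our binary trees has growing degree, so the best exponent for trees of a given bounded degree is also left open. Finally, we do not claim that our models are faithful to any graph, or that those with secret $0$ can be generated by the hidden variables of $T$. The cost of testing under either of these assumptions remains a separate question.
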